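\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\theorembodyfont{\rmfamily}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The generalized skew information and Chebyshev's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized skew correlation of $f(A)$ and $g(A)$, with parameters $2\le p<\infty$ and $\varepsilon\ge0$, is studied for a monotonic pair $(f,g)$ and an observable $A$ in dimension $d$. Unlike the covariance, it can be negative whenever $p>2$ and $d\ge3$. Equivalently, a $1$-Lipschitz function of $A$ can have more generalized skew information than $A$. We determine the supremum of the ratio of these two informations up to absolute constant factors, for all $p$, $\varepsilon$ and $d$. For the Wigner-Yanase-Dyson information ($\varepsilon=0$) and fixed $d\ge3$, it is asymptotically equal to $p/\log\cdots\log p$ as $p\to\infty$, with exactly $d-2$ logarithms. In addition, for $\varepsilon=0$ we find the best constant at each three-level state, and the dimension-free constant within a factor of two.
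\end{abstract}

\section{Introduction}

The skew information of E.P.Wigner and M.M.Yanase \cite{WY}, and its extension $I_p$ by F.J.Dyson whose convexity was proven by E.H.Lieb \cite{Lie}, are often regarded as the quantum part of the variance $V$ \cite{LZ}. K.Yanagi, S.Furuichi and K.Kuriyama \cite{YFK} introduced the generalized skew information $I_{p,\varepsilon}=\varepsilon V+I_p$ and the associated skew correlation. They derived an uncertainty relation from a trace inequality in which a monotonic pair of functions is applied to the {\it state}. In probability theory a monotonic pair $(f,g)$ is applied to the {\it observable}, and Chebyshev's inequality says that $f(A)$ and $g(A)$ have nonnegative covariance. We ask whether their skew correlation is also nonnegative and, if not, how negative it can be. An equivalent question is the following. If we shrink all distances between the eigenvalues of an observable, by what factor can its skew information grow?

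For the variance there is no growth. M.A.Rieffel \cite[Theorem 3.9]{Rie} calls this the Markov property, and Gy.P.Geh\'er and N.Miheisi \cite{GM} showed that the $1$-Lipschitz functions of $A$ are the only observables whose variance is at most that of $A$ in all states. There is no growth for $p=2$ either, by a Hilbert-Schmidt commutator estimate \cite{Kit} which is basic for noncommutative Dirichlet forms \cite{DL}. A similar special role of the exponent $1/2$ appears for monotone metrics in \cite{HKPR}. For other $p$, the known comparison of $I_p$ with $I_2$ (see e.g.\ \cite{ACH}) bounds the factor by $p^2/(4(p-1))$. Lipschitz estimates of this order are sharp for Schatten norms \cite{CMPS}, but $I_p$ is a pairing of two different commutators and is not covered by them. We know of no earlier study of the best factor for $I_p$.

We show that in dimension $d\ge 2$, for $2\le p<\infty$ and $\varepsilon\ge0$, the best factor is comparable to
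$$
\frac{1+\varepsilon}{\varepsilon+L/p},
$$
where $L$ is the $(d-2)$-fold iterated logarithm of $p$, truncated below at $1$. Moreover, the ratio of the two tends to $1$ as $L\to\infty$ (Theorem \ref{main}). Thus every additional dimension contributes exactly one more logarithm.

\section{Preliminaries}

Two real functions $f,g$ on a set $D\subset\mathbb R$ form a monotonic pair if $(f(a)-f(b))(g(a)-g(b))\ge0$ for $a,b\in D$. We call a real function $h$ a contraction if $|h(a)-h(b)|\le|a-b|$ for $a,b\in D$. Functions of a selfadjoint matrix need only be defined on its spectrum. Matrices have size $d=n+1\ge2$, and their entries are indexed by $0,\dots,n$.

\begin{Lem} (\cite{Bou,Fuj}) \label{BF}
If $A$ and $X$ are selfadjoint and $(f,g)$ is a monotonic pair, then
$$
\Tr(f(A)Xg(A)X)\le\Tr(f(A)g(A)X^2).
$$
\end{Lem}

This lemma contains the commutator estimate of \cite{Kit} in the form that we need.

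\begin{Lem} \label{HS}
Let $A=(a_{ij})$ be selfadjoint, let $h$ be a contraction and put $B=h(A)=(b_{ij})$. For any real numbers $v_0,\dots,v_n$,
$$
\sum_{i<j}(v_i-v_j)^2|b_{ij}|^2\le\sum_{i<j}(v_i-v_j)^2|a_{ij}|^2 .
$$
\end{Lem}
{\it Proof} :
Apply Lemma \ref{BF} to $X=\diag(v_0,\dots,v_n)$ and the monotonic pair $f(x)=x+h(x)$, $g(x)=x-h(x)$. The mixed terms cancel, and we are left with
$$
\Tr(B^2X^2-BXBX)\le\Tr(A^2X^2-AXAX),
$$
which is the assertion.
\hfill\qed

Throughout the paper $2\le p<\infty$ and $1/p+1/p^*=1$. All quantities studied are symmetric in $p$ and $p^*$, so the range $1<p\le2$ gives nothing new. For $x,y\ge0$ we put
$$
w(x,y)\equiv\bigl(x^{1/p}-y^{1/p}\bigr)\bigl(x^{1/p^*}-y^{1/p^*}\bigr).
$$
This function is symmetric and homogeneous of degree one, and $w(x,0)=x$.

\begin{Lem} \label{scalar}
The following inequalities hold.
\begin{itemize}
\item[(1)] For $x,y\ge0$,
$$
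\frac{4}{pp^*}(\sqrt x-\sqrt y)^2\le w(x,y)\le(\sqrt x-\sqrt y)^2 .
$$
\item[(2)] For $x_0\ge x_1\ge\dots\ge x_m\ge0$,
$$
\frac{4}{pp^*}(\sqrt{x_0}-\sqrt{x_m})^2\le\Bigl(\sum_{k=0}^{m-1}\sqrt{w(x_k,x_{k+1})}\Bigr)^2\le w(x_0,x_m).
$$
\end{itemize}
\end{Lem}
{\it Proof} :
The upper bound in (1) is $x^{1/p}y^{1/p^*}+x^{1/p^*}y^{1/p}\ge2\sqrt{xy}$. For $x\ge y$, the Schwarz inequality gives
$$
pp^*\,w(x,y)=\int_y^x t^{1/p-1}dt\int_y^x t^{1/p^*-1}dt\ge\Bigl(\int_y^x t^{-1/2}dt\Bigr)^2,
$$
which is the lower bound. Taking square roots and summing, we get the lower bound in (2). The upper bound in (2) is the Schwarz inequality applied to the square roots of the nonnegative numbers $x_k^{1/p}-x_{k+1}^{1/p}$ and $x_k^{1/p^*}-x_{k+1}^{1/p^*}$.
\hfill\qed

\section{Generalized Chebyshev inequality}

Let $\rho$ be a density matrix and let $A,B$ be selfadjoint. We write $\Cov_\rho(A,B)\equiv\Tr(\rho AB)-\Tr(\rho A)\Tr(\rho B)$ and $V_\rho(A)\equiv\Cov_\rho(A,A)$. If $\nu$ is the distribution of $A$ in the state $\rho$, then
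$$
\Cov_\rho(f(A),g(A))=\frac12\iint(f(a)-f(b))(g(a)-g(b))\,d\nu(a)\,d\nu(b).
$$
This identity gives the following classical fact.

\begin{Prop} (Chebyshev; see also \cite{Rie}) \label{cheb}
For any monotonic pair $(f,g)$ and any contraction $h$,
$$
\Cov_\rho(f(A),g(A))\ge0,\qquad V_\rho(h(A))\le V_\rho(A).
$$
\end{Prop}

\begin{Def} (\cite{YFK})
Put $I_p(\rho;A,B)\equiv\Tr(\rho AB)-\Tr(\rho^{1/p}A\rho^{1/p^*}B)$, so that $I_p(\rho;A)\equiv I_p(\rho;A,A)$ is the Wigner-Yanase-Dyson information. For $\varepsilon\ge0$, the generalized skew correlation and the generalized skew information are
\begin{align*}
\Corr_{p,\varepsilon}(\rho;A,B)&\equiv\varepsilon\Cov_\rho(A,B)+\tfrac12I_p(\rho;A,B)+\tfrac12I_p(\rho;B,A),\\
I_{p,\varepsilon}(\rho;A)&\equiv\varepsilon V_\rho(A)+I_p(\rho;A).
\end{align*}
\end{Def}

On commuting selfadjoint matrices, $\Corr_{p,\varepsilon}$ is real and symmetric. Choose an orthonormal basis in which $\rho=\diag(\lambda_0,\dots,\lambda_n)$ with $\lambda_0\ge\dots\ge\lambda_n$, and put $w_{ij}\equiv w(\lambda_i,\lambda_j)$. Then
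\begin{equation} \label{expand}
I_p(\rho;A)=\sum_{i<j}w_{ij}|a_{ij}|^2\le\sum_{i<j}(\lambda_i+\lambda_j)|a_{ij}|^2\le V_\rho(A).
\end{equation}
We first check that the two questions of the Introduction are equivalent.

\begin{Prop} \label{equiv}
For a fixed density matrix $\rho$ and a number $C\ge1$, the following are equivalent.
\begin{itemize}
\item[(1)] For all selfadjoint $A$ and all contractions $h$,
\begin{equation} \label{lip}
I_{p,\varepsilon}(\rho;h(A))\le C\,I_{p,\varepsilon}(\rho;A).
\end{equation}
\item[(2)] For all selfadjoint $A$ and all monotonic pairs $(f,g)$, with $\gamma=\frac{C-1}{C+1}$,
\begin{equation} \label{corr}
\Corr_{p,\varepsilon}(\rho;f(A),g(A))\ge-\gamma\sqrt{I_{p,\varepsilon}(\rho;f(A))\,I_{p,\varepsilon}(\rho;g(A))}.
\end{equation}
\end{itemize}
\end{Prop}
{\it Proof} :
Let $c$ be the left hand side of (\ref{corr}), and for $s>0$ put
$$
T_s=s^2I_{p,\varepsilon}(\rho;f(A))+s^{-2}I_{p,\varepsilon}(\rho;g(A)).
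$$
The functions $F_\pm=sf\pm g/s$ satisfy $I_{p,\varepsilon}(\rho;F_\pm(A))=T_s\pm2c$. If $(f,g)$ is a monotonic pair, then $|F_-(a)-F_-(b)|\le|F_+(a)-F_+(b)|$, so that $F_-=h\circ F_+$ for a well-defined contraction $h$. Hence (1) gives $T_s-2c\le C(T_s+2c)$, that is, $2c\ge-\gamma T_s$. Taking the infimum of $T_s$ over $s$, we obtain (2).

Conversely, apply (2) to $f(x)=(x+h(x))/2$ and $g(x)=(x-h(x))/2$. It gives $2c\ge-\gamma T_1$, which is (\ref{lip}).
\hfill\qed

\begin{Def}
We denote by $C_{p,\varepsilon}(d)$ the least constant $C$ such that (\ref{lip}) holds for all density matrices $\rho$ and selfadjoint matrices $A$ of size $d$ and all contractions $h$. For a density matrix $\rho$, we set
$$
K_p(\rho)\equiv\max_{\lambda_i>\lambda_j}\ \frac{w_{ij}}{\bigl(\sum_{k=i}^{j-1}\sqrt{w_{k,k+1}}\bigr)^2},
$$
and $K_p(\rho)\equiv1$ if all eigenvalues are equal.
\end{Def}

Clearly $C_{p,\varepsilon}(d)\ge1$. It is nondecreasing in $d$, because we may replace $\rho$ by $\rho\oplus0$ and $A$ by $A\oplus a$, where $a$ is an eigenvalue of $A$. Lemma \ref{scalar} shows that
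\begin{equation} \label{Kbound}
1\le K_p(\rho)\le\frac{pp^*}{4}\le\frac p2 .
\end{equation}
Chebyshev's inequality now takes the following form.

\begin{The} \label{state}
For any density matrix $\rho$, any $\varepsilon\ge0$ and any $K\ge K_p(\rho)$, the inequalities (\ref{lip}) and (\ref{corr}) hold with
$$
C=\frac{1+\varepsilon}{\varepsilon+1/K},\qquad\gamma=\frac{K-1}{(1+2\varepsilon)K+1}.
$$
\end{The}
{\it Proof} :
Put $v_i=\sum_{k<i}\sqrt{w_{k,k+1}}$. By Lemma \ref{scalar} (2) and the definition of $K_p(\rho)$,
$$
(v_i-v_j)^2\le w_{ij}\le K(v_i-v_j)^2
$$
for all $i<j$. Let $B=h(A)$. Lemma \ref{HS} and Eq.(\ref{expand}) give $I_p(\rho;B)\le KI_p(\rho;A)$. Proposition \ref{cheb} and Eq.(\ref{expand}) give $I_p(\rho;B)\le V_\rho(B)\le V_\rho(A)$. Since $C\ge1$, it follows that
\begin{align*}
C\,I_{p,\varepsilon}(\rho;A)-\varepsilon V_\rho(B)&\ge(C-1)\varepsilon V_\rho(B)+C\,I_p(\rho;A)\\
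&\ge\bigl\{(C-1)\varepsilon+C/K\bigr\}I_p(\rho;B)=I_p(\rho;B).
\end{align*}
This is (\ref{lip}), and (\ref{corr}) follows from Proposition \ref{equiv}.
\hfill\qed

The next proposition shows that $K_p(\rho)$ is exact for three levels. It also shows that no amount of added variance restores the classical inequality.

\begin{Prop} \label{three}
The following statements hold.
\begin{itemize}
\item[(1)] If $d=3$, $\varepsilon=0$ and $\rho$ is not maximally mixed, then the least constant in (\ref{lip}) for the state $\rho$ is
$$
K_p(\rho)=\frac{w_{02}}{(\sqrt{w_{01}}+\sqrt{w_{12}})^2}.
$$
\item[(2)] For any $\varepsilon\ge0$, we have $C_{p,\varepsilon}(d)=1$ if and only if $p=2$ or $d=2$.
\end{itemize}
\end{Prop}
{\it Proof} :
For $b,c>0$ with $b^2+c^2=1$, consider
\begin{equation} \label{A3}
A=\begin{pmatrix}0&b&0\\ b&0&c\\ 0&c&0\end{pmatrix},\qquad
|A|=A^2=\begin{pmatrix}b^2&0&bc\\ 0&1&0\\ bc&0&c^2\end{pmatrix}.
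\end{equation}
Here $|A|=A^2$ because the eigenvalues of $A$ are $0,\pm1$. By Eq.(\ref{expand}),
\begin{equation} \label{I3}
I_p(\rho;A)=w_{01}b^2+w_{12}c^2,\qquad I_p(\rho;|A|)=w_{02}b^2c^2 .
\end{equation}

(1) By Theorem \ref{state}, it suffices to show that $K_p(\rho)$ is attained. If two eigenvalues coincide, then $K_p(\rho)=1$ and we take $h(x)=x$. Otherwise put $r=\sqrt{w_{01}}$, $s=\sqrt{w_{12}}$ and $b^2=s/(r+s)$. Then $I_p(\rho;A)=rs>0$ and $I_p(\rho;|A|)=K_p(\rho)\,rs$.

(2) If $p=2$ or $d=2$, then $K_p(\rho)=1$ for all $\rho$, and Theorem \ref{state} applies. Let $p>2$. By monotonicity in $d$, we may assume $d=3$. Take $\rho=\diag(1,x,0)/(1+x)$ and $b^2=\sqrt x$, where $0<x<1$. Since $\Tr(\rho A)=0$, we have $V_\rho(A)-V_\rho(|A|)=(\Tr(\rho|A|))^2$. Together with Eq.(\ref{I3}), this gives
$$
I_{p,\varepsilon}(\rho;|A|)-I_{p,\varepsilon}(\rho;A)=\frac{(x^{1/p}-\sqrt x)(\sqrt x-x^{1/p^*})}{1+x}-\varepsilon\frac{(\sqrt x+x)^2}{(1+x)^2}.
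$$
As $x\to0$, the first term is asymptotic to $x^{1/p+1/2}$ and the second is $O(x)$. Since $1/p+1/2<1$, the difference is positive for small $x$.
\hfill\qed

\section{The best constant and the iterated logarithm}

We use natural logarithms, and put $L_0(p)\equiv p$ and $L_{k+1}(p)\equiv\max\{1,\log L_k(p)\}$. Our main result is the following.

\begin{The} \label{main}
For $d\ge3$, $2\le p<\infty$ and $\varepsilon\ge0$, put
$$
L=L_{d-2}(p),\qquad\Gamma=\frac{1+\varepsilon}{\varepsilon+L/p}.
$$
\begin{itemize}
\item[(1)] If $L\ge20$, then
$$
\frac{L}{L+31\log L}\,\Gamma\le C_{p,\varepsilon}(d)\le\frac{L}{L-4\log L}\,\Gamma .
$$
\item[(2)] In all cases $c_0\Gamma\le C_{p,\varepsilon}(d)\le10\,\Gamma$, where $c_0>0$ is an absolute constant.
\end{itemize}
In particular, for each fixed $d\ge3$,
$$
C_{p,0}(d)\sim\frac{p}{\underbrace{\log\cdots\log}_{d-2}\,p}\qquad(p\to\infty).
$$
\end{The}

For $d=2$ the same definition gives $\Gamma=1=C_{p,\varepsilon}(2)$. We have not tried to optimize the numerical constants.

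The proof rests on two lemmas. When $L\ge20$, we use the numbers
$$
t_1=L,\qquad t_{k+1}=e^{t_k}\quad(1\le k<n).
$$
No truncation has occurred in the definition of $L$ in this case, so $t_n=p$. Since $n=d-1\ge2$, we also have $p\ge e^L\ge L^3$.

The first lemma gives the upper bound. Its idea is that, if all weights $w_{k,k+1}$ are small, then $-\log\lambda_k$ can gain only about one exponential at each step.

\begin{Lem} \label{upper}
If $d\ge3$ and $L=L_{d-2}(p)\ge20$, then $K_p(\rho)\le p/(L-4\log L)$ for every density matrix $\rho$ of size $d$.
\end{Lem}
{\it Proof} :
Put $M=L-4\log L>0$. Fix $i<j$ with $\lambda_i>\lambda_j$, put $m=j-i\le n$ and write $\lambda_{i+k}/\lambda_i=e^{-y_k}$. Thus $0=y_0\le y_1\le\dots\le y_m\le\infty$ and $y_m>0$. Let
$$
S=\sum_{k=0}^{m-1}\sqrt{w(e^{-y_k},e^{-y_{k+1}})},\qquad W=w(1,e^{-y_m})\in(0,1].
$$
By homogeneity, we have to show $pS^2\ge MW$. Suppose on the contrary that $pS^2<MW$.

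The function $\Phi(z)=p(1-e^{-z/p})(1-e^{-z/p^*})$ is increasing on $[0,\infty]$. Whenever $k<m$ and $y_k<\infty$, our assumption gives
\begin{equation} \label{step}
e^{-y_k}\Phi(y_{k+1}-y_k)=p\,w(e^{-y_k},e^{-y_{k+1}})\le pS^2<M .
\end{equation}
From $1-e^{-u}\ge u(1-u)$, $p^*\le2$ and $ze^{-z/2}\le2/e$, we get for $0\le z\le p$
\begin{equation} \label{Phi}
\Phi(z)\ge z\Bigl(1-\frac zp\Bigr)\bigl(1-e^{-z/2}\bigr)\ge z-\frac{z^2}{p}-\frac34 .
\end{equation}
We prove by induction that
\begin{equation} \label{ind}
y_k\le t_k-3\log L\quad(1\le k\le m),\qquad y_k\le\frac{3t_k}{L^2}\quad(2\le k\le m).
\end{equation}
Since $L^2/p\le1/L$, Eq.(\ref{Phi}) gives $\Phi(L-3\log L)\ge L-3\log L-1\ge M$. On the other hand $\Phi(y_1)<M$ by Eq.(\ref{step}). This settles $k=1$.

Assume (\ref{ind}) for some $k<m$, and put $\tau=t_{k+1}/L^2$. Then $\tau\le p/L^2$ and $\tau\ge t_k^3/L^2\ge t_k\ge20$. By Eq.(\ref{step}) and Eq.(\ref{Phi}),
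$$
\Phi(y_{k+1}-y_k)<Le^{y_k}\le\tau\le2\tau-\frac{4\tau}{L^2}-\frac34\le\Phi(2\tau).
$$
Hence $y_{k+1}\le y_k+2\tau\le3\tau$. Since $t_{k+1}\ge e^L$, we also have $3\tau\le t_{k+1}-3\log L$. This completes the induction.

It follows that $y_m\le3p/L^2$; for $m=1$ we use $L\le p/L^2$ here. In particular $y=y_m$ is finite. Lemma \ref{scalar} (2) and the definition of $w$ give
$$
pS^2\ge2\bigl(1-e^{-y/2}\bigr)^2,\qquad W\le\frac yp\bigl(1-e^{-y}\bigr)\le\frac{2y}{p}\bigl(1-e^{-y/2}\bigr).
$$
Using $1-e^{-u}\ge u/(1+u)$ and $2\le p/L^2$, we arrive at
$$
\frac{pS^2}{W}\ge\frac{p(1-e^{-y/2})}{y}\ge\frac{p}{2+y}\ge\frac{L^2}{4}>M,
$$
which contradicts the assumption.
\hfill\qed

For the lower bound we need an observable which couples only neighbouring levels, while a function of it couples the first level directly to the last one with almost no loss. We adapt the reconstruction of a Jacobi matrix from its spectrum \cite{BG}, which is also used to design spin chains with perfect state transfer \cite{VZ}. Here we take a geometric spectrum and divide the usual weights by the eigenvalues. It is important that the resulting bounds do not depend on $n$.

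\begin{Lem} \label{jacobi}
Let $n\ge1$ and $R\ge2$. There are an orthonormal basis $e_0,\dots,e_n$, a selfadjoint matrix $A$ which is tridiagonal in this basis, a contraction $h$ and a number $\sigma\ge1$ such that
$$
\|Ae_0\|=\sigma,\qquad|\langle e_n|h(A)e_0\rangle|=\frac{R-1}{R+1}\,\sigma,\qquad\|Ae_k\|^2\le R^{20k^2}\quad(1\le k\le n).
$$
\end{Lem}
{\it Proof} :
For $0\le i\le n$, put $x_i=R^i$ and $D_i=\prod_{j\ne i}|x_i-x_j|$. Let $\mu$ be the probability measure on $\{x_0,\dots,x_n\}$ with weights $\mu_i$ proportional to $1/(x_iD_i)$. Let $A$ be multiplication by $x$ on $L^2(\mu)$, and let $e_k$ be the real orthonormal polynomial of degree $k$, with $e_0=1$. Then $A$ is tridiagonal, and $\sigma\equiv\|Ae_0\|\ge1$ because all $x_i\ge1$.

Define $u(x_i)=(-1)^{n-i}x_i$. For $i\ne j$ we have $x_i+x_j\le\frac{R+1}{R-1}|x_i-x_j|$, so $h=\frac{R-1}{R+1}u$ is a contraction. For a polynomial $P$, the sum $\sum_i\mu_iu(x_i)P(x_i)$ is a constant multiple of the divided difference
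$$
\sum_{i=0}^n\frac{P(x_i)}{\prod_{j\ne i}(x_i-x_j)},
$$
which vanishes if $\deg P<n$. Thus $u(A)e_0=u$ is a multiple of $e_n$. Its norm is $\sigma$, since $|u(x_i)|=x_i$. This proves the second relation.

It remains to estimate $\|Ae_k\|$. Taking a factor $R$ out of each term of $D_{i+1}$, we find $D_{i+1}/D_i=R^n(R^i-R^{-1})/(R^n-R^i)$. Hence
$$
\frac{\mu_{i+1}}{\mu_i}=\frac{1-R^{i-n}}{R^{i+1}-1}\in\bigl[R^{-i-2},R^{-i}\bigr]\qquad(0\le i<n).
$$
So the weights are nonincreasing, and
$$
R^{-i(i+3)/2}\le\mu_i/\mu_0\le R^{-i(i-1)/2}.
$$
Fix $k\ge1$. Since $\|e_k\|=1$, we have $|e_k(x_j)|\le\mu_k^{-1/2}$ for $j\le k$. The distances between the nodes are at least $1$, so Lagrange interpolation at $x_0,\dots,x_k$ gives
$$
|e_k(x_i)|\le(k+1)\mu_k^{-1/2}R^{ik}\qquad(i>k).
$$
Splitting $\|Ae_k\|^2=\sum_i\mu_ix_i^2e_k(x_i)^2$ into the ranges $i\le k$ and $i>k$, we obtain
$$
\|Ae_k\|^2\le R^{2k}+(k+1)^2R^{k(k+3)/2}\sum_{i>k}R^{2(k+1)i-i(i-1)/2}.
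$$
For an integer $i$, the last exponent satisfies
$$
2(k+1)i-\frac{i(i-1)}2=\frac{i(4k+7-i)}{2}-i\le(2k+3)(k+2)-i\le15k^2-i .
$$
Moreover $\sum_{i\ge1}R^{-i}\le1$, $(k+1)^2\le R^{2k^2}$ and $k(k+3)/2\le2k^2$. Therefore $\|Ae_k\|^2\le R^{2k}+R^{19k^2}\le R^{20k^2}$.
\hfill\qed

\medskip
{\it Proof of Theorem \ref{main}} :
(1) Lemma \ref{upper} and Theorem \ref{state} give
$$
C_{p,\varepsilon}(d)\le\frac{1+\varepsilon}{\varepsilon+(L-4\log L)/p}\le\frac{L}{L-4\log L}\,\Gamma .
$$
For the lower bound, take $A$, $h$ and $\sigma$ from Lemma \ref{jacobi} with $R=L$. In the basis $e_0,\dots,e_n$, let $\rho=Z^{-1}\diag(e^{-y_0},\dots,e^{-y_n})$, where $Z$ normalizes the trace and
$$
y_0=0,\qquad y_k=t_k+22k^2\log L\quad(1\le k<n),\qquad y_n=\infty .
$$
The sequence $y_k$ is increasing. Since $t_2=e^L\ge88\log L$ and $t_{k+1}\ge4t_k$, we have $t_k\ge22k^2\log L$ for $k\ge2$. Recalling that $t_n=p$, we see that $\min\{y_k,p\}\le2t_k$ for $2\le k\le n$. The definition of $w$ gives $Zw_{k,k+1}\le e^{-y_k}\min\{y_{k+1},p\}/p$, and hence
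$$
Zw_{01}\le\frac{L+22\log L}{p},\qquad Zw_{k,k+1}\le\frac{2L^{-22k^2}}{p}\quad(1\le k<n).
$$
Now $A$ is tridiagonal, $|a_{k,k+1}|\le\|Ae_k\|$, $\sigma\ge1$ and $2\sum_{k\ge1}L^{-2k^2}\le1/L$. Therefore
\begin{align*}
Z\,I_p(\rho;A)&\le\frac{\sigma^2(L+22\log L)}{p}+\frac2p\sum_{k\ge1}L^{-2k^2}\le\frac{\sigma^2(L+23\log L)}{p},\\
Z\,V_\rho(A)&\le\sum_{k=0}^{n-1}e^{-y_k}\|Ae_k\|^2\le\sigma^2+\sum_{k\ge1}L^{-2k^2}\le\sigma^2\Bigl(1+\frac1L\Bigr).
\end{align*}
These two estimates give
\begin{equation} \label{small}
Z\,I_{p,\varepsilon}(\rho;A)\le\sigma^2\Bigl(1+\frac{23\log L}{L}\Bigr)\Bigl(\varepsilon+\frac Lp\Bigr).
\end{equation}
For $h(A)$, we use Eq.(\ref{expand}) and keep only the entry $(0,n)$. Since $Zw_{0n}=1$,
\begin{equation} \label{large}
Z\,I_{p,\varepsilon}(\rho;h(A))\ge(1+\varepsilon)Z\,I_p(\rho;h(A))\ge(1+\varepsilon)\Bigl(\frac{L-1}{L+1}\Bigr)^2\sigma^2 .
\end{equation}
For $L\ge20$ we have
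$$
\Bigl(\frac{L+1}{L-1}\Bigr)^2\Bigl(1+\frac{23\log L}{L}\Bigr)\le\Bigl(1+\frac5L\Bigr)\Bigl(1+\frac{23\log L}{L}\Bigr)\le1+\frac{31\log L}{L}.
$$
Comparing Eq.(\ref{small}) with Eq.(\ref{large}), we obtain the lower bound.

(2) If $L\ge20$, then $(\log L)/L\le0.15$, and (1) gives $\Gamma/6\le C_{p,\varepsilon}(d)\le3\Gamma$. Let $1\le L<20$. By Eq.(\ref{Kbound}) and Theorem \ref{state},
$$
C_{p,\varepsilon}(d)\le\frac{1+\varepsilon}{\varepsilon+2/p}\le10\,\Gamma .
$$
If $p<e^{20}$, then $C_{p,\varepsilon}(d)\ge1\ge\Gamma/p\ge e^{-20}\Gamma$. Otherwise let $d'$ be the least integer such that $L'\equiv L_{d'-2}(p)<e^{20}$. Then $3\le d'\le d$ and $L'\ge20$, so that
$$
C_{p,\varepsilon}(d)\ge C_{p,\varepsilon}(d')\ge\frac16\cdot\frac{1+\varepsilon}{\varepsilon+L'/p}\ge\frac{e^{-20}}{6}\,\Gamma .
$$
This proves (2) with $c_0=e^{-20}/6$. The last assertion follows from (1), because $L\to\infty$ as $p\to\infty$ with $d$ fixed.
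\hfill\qed

\begin{Rem}
By Theorem \ref{state}, the inequality (\ref{corr}) always holds with $\gamma=1/(1+2\varepsilon)$. In every dimension $d\ge3$, this is the best constant that does not depend on $p$. Indeed, Theorem \ref{main} shows that $C_{p,\varepsilon}(d)\to1+1/\varepsilon$ as $p\to\infty$, the limit being infinite for $\varepsilon=0$, and Proposition \ref{equiv} applies. In particular, for $\varepsilon=0$ and large $p$, the skew correlation coefficient of a monotonic pair of functions of one three-level observable can be arbitrarily close to $-1$.
\end{Rem}

For $\varepsilon=0$ and unrestricted dimension, the constants in Theorem \ref{main} (2) can be brought within a factor of two. The observable used below is the perfect state transfer Hamiltonian of \cite{CDEL}.

\begin{Prop} \label{free}
For any $2\le p<\infty$,
$$
\frac{pp^*}{8}\le\sup_dC_{p,0}(d)\le\frac{pp^*}{4}.
$$
\end{Prop}
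{\it Proof} :
The upper bound follows from Eq.(\ref{Kbound}) and Theorem \ref{state}. For the lower bound, let $J_x,J_z$ be the spin matrices of integer spin $j\ge1$, and let $J_z\varphi_m=m\varphi_m$ for $-j\le m\le j$. Put $Z=j(j+1)(2j+1)/6$, and define $\rho$ by $\rho\varphi_m=(m^2/Z)\varphi_m$ for $m>0$ and $\rho\varphi_m=0$ for $m\le0$.

The spectrum of $J_x$ consists of integers, so $h(k)=(-1)^k/2$ is a contraction on it. The rotation $2h(J_x)=e^{i\pi J_x}$ maps $\varphi_m$ to $\varphi_{-m}$ up to a phase. Hence
$$
I_p(\rho;h(J_x))=\frac14\sum_{m=1}^jw(m^2/Z,0)=\frac14 .
$$
On the other hand, $J_x$ is tridiagonal, and its standard matrix elements give
$$
I_p(\rho;J_x)=\sum_{m=0}^{j-1}\frac{j(j+1)-m(m+1)}{4Z}\,w\bigl((m+1)^2,m^2\bigr).
$$
The coefficients in this sum are positive, add up to $1/2$, and are $O(1/j)$ uniformly in $m$. By the mean value theorem, $w((m+1)^2,m^2)\to4/(pp^*)$ as $m\to\infty$. Thus $I_p(\rho;J_x)\to2/(pp^*)$ as $j\to\infty$, and the ratio of the two informations tends to $pp^*/8$.
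\hfill\qed

We have not determined the exact value of this supremum for $p>2$. We close with a numerical instance of Proposition \ref{three}.

\begin{Rem}
Let $p=4$, and let
$$
\rho=\frac1{17}\begin{pmatrix}16&0&0\\ 0&1&0\\ 0&0&0\end{pmatrix},\qquad
A=\begin{pmatrix}0&1&0\\ 1&0&\sqrt3\\ 0&\sqrt3&0\end{pmatrix}.
$$
Then $I_4(\rho;A)=10/17$, while $I_4(\rho;|A|)=12/17$. The nondecreasing functions $f(x)=\max\{x,0\}$ and $g(x)=\min\{x,0\}$ therefore satisfy
$$
\Corr_{4,0}(\rho;f(A),g(A))=\frac14\bigl(I_4(\rho;A)-I_4(\rho;|A|)\bigr)=-\frac1{34}<0 .
$$
\end{Rem}

\end{document}
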